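# Uniformly Accurate Intersections of Great Circles and Latitude Circles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a branch-free algorithm for the points where a great circle meets a circle of constant latitude $z=z_0$ on the unit sphere. We assume binary floating-point arithmetic with fused multiply-add, at least 24 bits of precision, and no underflow or overflow. Whenever the circles meet in one or two points, the error is at most $(1+141\sqrt u)\,u\sqrt{1-z_0^2}$, where $u$ is the unit roundoff. The earlier bound for the `AccuX` algorithm of Chen, Ullrich and Panetta has leading constant 3, holds only to first order, and needs a nondegeneracy condition. We show that no algorithm with floating-point output has a leading constant below 1, and that the error of `AccuX` has no uniform $O(u)$ bound. The new algorithm takes 260 operations, against 315 for `AccuX` as listed. For sufficiently high precision, a much longer branch-free program counts the intersections exactly and gives each coordinate relative error $u+O(u^2)$.

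## 1 Introduction

Regridding and zonal averaging on the globe require many intersections between great circle arcs and lines of constant latitude. Accuracy can be lost in three ways. The normal of the great circle suffers cancellation when the arc is short. The radius of the latitude circle suffers cancellation near a pole. Finally, a square root amplifies all earlier errors when the circles are almost tangent.

Chen, Ullrich and Panetta [1] treat this problem with error-free transformations (EFT), storing intermediate quantities in two floating-point words. Their algorithm `AccuX` is branch-free, and hence vectorizes. They obtain

$$\|\tilde{\mathbf P}-\mathbf P\|\le 3u\sqrt{1-z_0^2}+\text{higher-order terms},\tag{1.1}$$

provided that the discriminant is well above its own evaluation error. Without that condition, their coefficient of $u$ depends on the input. They leave the study of the higher-order terms open.

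We remove the condition, lower the constant to its optimal value 1, and bound all higher-order terms explicitly. The method evaluates the discriminant in three words, in a form whose error scales correctly for short arcs and near the poles. Two inexpensive three-word operators keep the operation count below that of `AccuX`.

### 1.1 Previous Work

The closest work is [1], whose problem statement and intersection formula we adopt. The later review [2] collects the geometric kernels of regridding and their known error behavior. To our knowledge, (1.1) is the best published bound for a fixed-length floating-point evaluation of this intersection. Exact algebraic number types [15] also solve the problem, but were orders of magnitude slower in the benchmarks of [1].

Kahan [7] explains why a quadratic with nearly equal roots needs an especially accurate discriminant. General three-word arithmetic is developed in [4, 9], and branch-free multiword arithmetic in [8, 16]. The general three-word multiply-add of [8] takes 72 operations, so four calls to it already cost more than our entire algorithm.

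Our operators build on known ideas. As in Lauter's work [9], we track the sizes of the low-order words instead of renormalizing after each step. Our determinant routine starts like accurate two-word addition [6]; the related problem of rounding $ab+cd$ correctly is studied in [5]. Our sum of products accumulates onto a large offset, as in Rump's summation method [13], and uses the familiar fused multiply-add form of `FastTwoSum`. The two-word operators are standard [3, 6, 10]. The contributions here are the arrangement of these tools and the uniform analysis.

### 1.2 Problem Definition

The input consists of floating-point vectors $\mathbf x_i=(x_i,y_i,z_i)$, $i=1,2$, and a floating-point height $z_0\in[-1,1]$. The vectors span the plane of a great circle and need not have unit length. As in [1], testing whether an intersection lies between the endpoints is a separate task.

The height of an intersection is known exactly, so we write $\mathbf P=(P_x,P_y)$ for its other coordinates and $\tilde{\mathbf P}$ for their computed values. Norms are Euclidean. In the arithmetic of Section 3, our main result (Theorem 6.1) gives

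$$\|\tilde{\mathbf P}-\mathbf P\|\le(1+141\sqrt u)\,u\sqrt{1-z_0^2}\tag{1.2}$$

for every input with one or two intersection points. In double precision, $1+141\sqrt u<1.0000015$.

### 1.3 Outline of the Paper

Section 2 rearranges the intersection formula, and Section 3 fixes the arithmetic model. Section 4 shows that `AccuX` is not uniformly accurate. Section 5 develops the operators, and Section 6 presents the algorithm, its error bound and the matching lower bound. Section 7 counts operations. Sections 8 and 9 give conclusions and open questions. Appendix A treats componentwise accuracy.

## 2 Intersection Point Formulas

Let $\mathbf n=\mathbf x_1\times\mathbf x_2$, and put

$$N=n_x^2+n_y^2,\qquad W=1-z_0^2,\qquad c=z_0n_z,\qquad A=WN,\qquad S=A-c^2,$$

and $w=\sqrt W$. If $N=0$, either the great circle is undefined or it is the equator, and there is no isolated intersection to compute. We therefore assume $N>0$.

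The intersection solves $n_xP_x+n_yP_y=-c$ and $\|\mathbf P\|=w$. Solutions exist exactly when $S\ge0$. With $s=\sqrt S$, they are

$$\mathbf P=-\frac cN\,(n_x,n_y)\mp\frac sN\,(n_y,-n_x).\tag{2.1}$$

This is the formula of [1], where the discriminant is written as $N-z_0^2\|\mathbf n\|^2$.

The form $A-c^2$ matters for the analysis. A change in $s$ moves $\mathbf P$ by that amount divided by $\sqrt N$. An error $\epsilon A$ in $S$ therefore moves $\mathbf P$ by at most $\sqrt\epsilon\,w$. When an intersection exists, both terms of $A-c^2$ are at most $A$, so it suffices to compute each with small relative error.

For $S\ge 0$ we measure transversality by $\kappa=s/\sqrt A\in[0,1]$, with $\kappa=0$ if $A=0$. This is the sine of half the longitude difference between the two intersections.

## 3 Notation and Assumptions

Let $\mathbb F$ be the binary floating-point numbers of precision $p\ge24$, and let $u=2^{-p}$. As in [1], the exponent range is unbounded. The symbol $\operatorname{fl}$ denotes one rounding to nearest, with ties to even, so $\operatorname{fl}(xy+t)$ is a fused multiply-add. For $2^j\le|t|<2^{j+1}$, put $\operatorname{ulp}(t)=2^{j+1-p}$.

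We use the following standard facts [11].

* **Rounding.** The map $\operatorname{fl}$ is monotone. The error $|\operatorname{fl}(t)-t|$ is at most each of $u|t|$, $u|\operatorname{fl}(t)|$, $\frac12\operatorname{ulp}(t)$, and $|f-t|$ for any $f\in\mathbb F$.
* **Sterbenz's lemma.** If $a,b\in\mathbb F$ and $1/2\le a/b\le2$, then $a-b\in\mathbb F$.
* **EFT.** `TwoSum` (6 operations) and `TwoProd` (2 operations) return a rounded sum or product and its exact error. `FastTwoSum`$(a,b)$ (3 operations) agrees with `TwoSum` if $ab=0$ or $\operatorname{ulp}(a)\ge\operatorname{ulp}(b)$.

A branch-free program may also use maximum, comparison and selection instructions. A value that is not selected is discarded, even if it came from a division by zero.

A triple $(a_0,a_1,a_2)\in\mathbb F^3$ *represents* a real number $a$ *with type* $(\alpha_1,\alpha_2,\alpha_3)$ *at scale* $m$ if

$$|a_1|\le\alpha_1um,\qquad|a_2|\le\alpha_2u^2m,\qquad|a-a_0-a_1-a_2|\le\alpha_3u^3m.$$

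A pair $(a_0,a_1)$ represents $a$ with type $(\alpha_1,\alpha_2)$ at scale $m$ if

$$|a_1|\le\alpha_1um,\qquad |a-a_0-a_1|\le\alpha_2u^2m.$$

The scale is $|a|$ unless stated otherwise. In algorithm listings, a letter without a word index stands for the whole pair or triple.

## 4 Evaluating (2.1) with Two Words

We first show that a sharper analysis of `AccuX` could not give (1.2). We read the listings in [1] as intended: `AccuDOP` subtracts the two product errors, and its arguments are ordered to produce $\mathbf n$.

**Proposition 4.1.** *For every $p\ge53$ there is an arc, with endpoints of length within $u$ of 1, that crosses a latitude circle at a right angle and on which `AccuX` has error greater than $1.2\cdot10^{-9}\,w$, where $w>0.49$.*

*Proof.* Put $d=2^{12}u$, $b=\operatorname{fl}(\sqrt3/2)$ and $b'=\operatorname{fl}\big(\sqrt{1-(1/2+d)^2}\big)$. Take

$$\mathbf x_1=(0,\tfrac12,b),\qquad\mathbf x_2=(0,\tfrac12+d,b'),\qquad z_0=\operatorname{fl}\big((b+b')/2\big).$$

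The arc lies on a meridian, so $n_y=n_z=0$ and $|P_y|=w$. Also $n_x=(b'-b)/2-bd$, which gives $4729u<|n_x|<4731u$.

The product $b'/2$ is exact. The other product is

$$b(\tfrac12+d)=b/2+(7094.4801\ldots)\,u/2.$$

It lies where the floating-point spacing is $u/2$, and the two rounded products subtract exactly. Thus `AccuDOP` returns $n_x=\bar n_x+e$ with $0.24u<|e|<0.25u$.

The routine `SumOfSquaresC` evaluates $\bar n_x^2+2\bar n_xe=n_x^2-e^2$ in place of both $N$ and $\|\mathbf n\|^2$. Without further rounding, the output would have magnitude

$$w\,(1-e^2/n_x^2)^{-1/2}>w\,(1+1.28\cdot10^{-9}).$$

The remaining errors come from the two squared norms, the product with $z_0^2$, the subtraction, the square root, the numerator, the denominator and the division. Each stage commits relative error at most $2u$. The only cancellation amplifies errors by $(1+z_0^2)/(1-z_0^2)<8$. These errors therefore change the output by less than $100uw$, and the claim follows. ∎

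In double precision this error exceeds $10^7uw$. The arc is extremely short, but its discriminant is computed to eight correct digits. Hence the terms omitted from (1.1) are not uniformly small, even far from tangency.

## 5 Accurate Operators

### 5.1 Accurate Cross Product

Each component of $\mathbf n$ has the form $D=ab-a'b'$. The following routine has relative error $O(u^3)$ however much the products cancel.

**Algorithm 1.** `Det3`$(a,b,a',b')$, for $a,b,a',b'\in\mathbb F$.

1. $[q,r]\gets\texttt{TwoProd}(a,b)$; $\ [q',r']\gets\texttt{TwoProd}(a',b')$
2. $[h_0,h_1]\gets\texttt{TwoSum}(q,-q')$; $\ [t_0,t_1]\gets\texttt{TwoSum}(r,-r')$
3. $[D_0,v]\gets\texttt{FastTwoSum}(h_0,t_0)$; $\ [g_0,g_1]\gets\texttt{FastTwoSum}(h_1,t_1)$
4. $[D_1,e]\gets\texttt{TwoSum}(v,g_0)$; $\ D_2\gets\operatorname{fl}(e+g_1)$
5. Return $(D_0,D_1,D_2)$.

**Lemma 5.1.** *The output represents $D$ with type $(2.01,4,4)$.*

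*Proof.* Call $q,q'$ *close* if both are nonzero and $1/2\le q/q'\le2$. If they are not close, then $|q|+|q'|\le3|q-q'|$, so

$$|r|+|r'|\le3u|q-q'|,\qquad|D|\ge(1-3u)|q-q'|.\tag{5.1}$$

*Step 1: line 3 is exact.* If $qq'=0$, then $h_1=t_1=0$. Otherwise let $\omega=\min(\operatorname{ulp}q,\operatorname{ulp}q')$. Both $h_0$ and $h_1$ are multiples of $\omega$, while $|t_1|\le\min(|r|,|r'|)\le\omega/2$. Hence the second call is exact.

For the first call, (5.1) gives $|t_0|\le|h_0|$ when $q,q'$ are not close. When they are close, $|t_0|\le3\omega/2$, and either $h_0=0$ or $|h_0|\ge\omega$. Since $\omega$ is a power of two, the condition for `FastTwoSum` holds again. Consequently

$$D=D_0+D_1+e+g_1.\tag{5.2}$$

*Step 2: $|h_1+t_1|\le1.001u|D|$.* If $q,q'$ are not close, then $|h_1+t_1|\le(u+3u^2)|q-q'|$, and (5.1) applies.

If they are close, then $h_1=0$ by Sterbenz's lemma, and we may take both products to be positive. Suppose a power of two $f$ lies between $ab$ and $a'b'$, endpoints included. Then

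$$|r|+|r'|\le|ab-f|+|a'b'-f|=|D|,$$

so $|t_1|\le u|D|$.

Otherwise both products lie in an interval $(2^j,2^{j+1})$. Each has at most $2p$ significant bits, so $r-r'$ is a multiple of $2^{j+1-2p}$. Its magnitude is at most $2^{j+1-p}$. It therefore belongs to $\mathbb F$, and $t_1=0$.

*Step 3.* Since $h_0+t_0=D-(h_1+t_1)$, Step 2 gives

$$|v|\le1.001u|D|,\qquad|g_0|\le1.002u|D|,\qquad|g_1|\le1.001u^2|D|.$$

Thus $|D_1|\le2.01u|D|$ and $|e+g_1|\le3.02u^2|D|$. By (5.2), the only error is the rounding of $e+g_1$. ∎

The call `Det3`$(1,1,z_0,z_0)$, which represents $W$, reduces to eleven operations:

$$\begin{aligned}[q',r']&\gets\texttt{TwoProd}(z_0,z_0),&[h_0,h_1]&\gets\texttt{FastTwoSum}(1,-q'),\\ [W_0,v]&\gets\texttt{FastTwoSum}(h_0,-r'),&[W_1,W_2]&\gets\texttt{FastTwoSum}(h_1,v).\end{aligned}\tag{5.3}$$

Indeed, $r=t_1=g_1=0$ and $q'\le1$. The last call is trivial if $z_0=0$. Otherwise it is exact because $h_1$ is a multiple of $\operatorname{ulp}(q')$ and $|v|\le|r'|\le\frac12\operatorname{ulp}(q')$.

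### 5.2 Accurate Sum of Products

The next routine evaluates $ab+a'b'$ from four triples. It splits the leading products exactly, producing errors $r,r',g$. The remaining terms, each regarded as a product $xy$, form two lists.

* *First order:* $r\cdot1$, $r'\cdot1$, $g\cdot1$, $a_0b_1$, $a_1b_0$, $a_0'b_1'$, $a_1'b_0'$.
* *Second order:* $a_0b_2$, $a_1b_1$, $a_2b_0$, and their primed counterparts.

For a square or its negative, we merge equal terms, as in $(2a_0)a_1$ and $(2a_0)a_2$. We also omit terms that vanish identically. These simplifications are fixed for each call and involve no run-time test.

**Algorithm 2.** `Dot3`$(a,b,a',b')$, for triples $a,b,a',b'$.

1. $[q,r]\gets\texttt{TwoProd}(a_0,b_0)$; $\ [q',r']\gets\texttt{TwoProd}(a_0',b_0')$; $\ [T_0,g]\gets\texttt{TwoSum}(q,q')$
2. $\sigma\gets32u\operatorname{fl}(|q|+|q'|)$; $\ t\gets\sigma$; $\ T_2\gets0$
3. For each second-order term $xy$: $\ T_2\gets\operatorname{fl}(xy+T_2)$
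4. For each first-order term $xy$: $\ t'\gets\operatorname{fl}(xy+t)$; $\ d\gets\operatorname{fl}(t'-t)$; $\ \rho\gets\operatorname{fl}(xy-d)$; $\ T_2\gets\operatorname{fl}(T_2+\rho)$; $\ t\gets t'$
5. $T_1\gets\operatorname{fl}(t-\sigma)$. Return $(T_0,T_1,T_2)$.

**Lemma 5.2.** *Suppose that every operand has type at most $(7,300,3000)$ entrywise. Suppose also that, for each of the two products, the types $\alpha,\beta$ of its factors satisfy*

$$\alpha_1+\beta_1\le\lambda_1,\qquad\alpha_2+\beta_2+\alpha_1\beta_1\le\lambda_2,\qquad\alpha_3+\beta_3+\alpha_1\beta_2+\alpha_2\beta_1\le\lambda_3,$$

*where $\lambda_1\le8.5$ and $\lambda_2\le700$. Let there be $k$ first-order terms, $1\le k\le6$, and at most five second-order terms. Put $\gamma=\lambda_2+43k$. Then the output represents $ab+a'b'$ with type*

$$(\lambda_1+2.01,\ \gamma,\ \lambda_3+12\gamma)$$

*at scale $m=|ab|+|a'b'|$.*

*Proof.* If $m=0$, every computed value is zero. Assume $m>0$.

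Each leading word has relative error at most $8u$. Hence $31.99um\le\sigma\le32.01um$. The absolute values of the first-order terms sum to at most $(\lambda_1+2.001)um$. Those of the second-order terms sum to at most $(\lambda_2+0.001)u^2m$.

The sum of $T_0$ and all listed terms differs from $ab+a'b'$ through the operand errors and the omitted products $a_1b_2$, $a_2b_1$, $a_2b_2$ and their primed counterparts. Since $300^2u<0.006$, this difference is at most

$$(\lambda_3+0.01)u^3m.\tag{5.4}$$

Let $\delta=xy+t-t'$ be the rounding error in one pass of line 4. If all earlier passes had $|\delta|\le42.7u^2m$, then

$$|xy+t-\sigma|\le(\lambda_1+2.002)um,\qquad|xy+t|\le42.7um.$$

So the present pass also has $|\delta|\le42.7u^2m$. By induction, every value of the accumulator satisfies

$$|t-\sigma|\le(\lambda_1+2.01)um\le\sigma/3.$$

All these values lie in $[2\sigma/3,4\sigma/3]$. Sterbenz's lemma shows that $d$ and $T_1$ are computed exactly. This proves the bound on $T_1$. It also shows that $xy-d=\delta$, and that the first-order terms sum to $T_1+\sum\delta$.

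The word $T_2$ accumulates the second-order terms and the numbers $\rho=\operatorname{fl}(\delta)$, in at most eleven updates. Before and after each rounding, its magnitude is at most

$$(1+u)^{12}(\lambda_2+0.001+42.7k)u^2m\le\gamma u^2m.$$

The updates therefore contribute error at most $11\gamma u^3m$. Rounding the numbers $\delta$ contributes at most $42.7ku^3m$. Adding (5.4) and using $42.7k+0.01\le\gamma$ completes the proof. ∎

### 5.3 Accurate Two-Word Operations

Two words suffice once the discriminant is known. We need bounds for unnormalized operands, so we include the short proofs.

**Algorithm 3.** Operations on pairs.

* `Mul2`$(a,b)$: $[h,e]\gets\texttt{TwoProd}(a_0,b_0)$. Return $\big(h,\operatorname{fl}(a_0b_1+\operatorname{fl}(a_1b_0+e))\big)$.
* `Add2`$(a,b)$: $[h,e]\gets\texttt{TwoSum}(a_0,b_0)$. Return $\big(h,\operatorname{fl}(e+\operatorname{fl}(a_1+b_1))\big)$.
* `Inv2`$(a)$: $h\gets\operatorname{fl}(1/a_0)$; $\ e\gets\operatorname{fl}(\operatorname{fl}(1-ha_0)-ha_1)$. Return $(h,\operatorname{fl}(he))$.
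* `Sqrt2`$(H,L)$: $h\gets\operatorname{fl}(\sqrt{\max(H,0)})$; $\ e\gets\operatorname{fl}(\operatorname{fl}(H-h^2)+L)$. Return $(h,l)$, selecting $l=\operatorname{fl}(e/(2h))$ if $H>0$ and $l=0$ otherwise.

**Lemma 5.3.** *Let the operands have types $\alpha,\beta$ with $\alpha_1,\beta_1\le30$ and $\alpha_2u,\beta_2u\le10^{-4}$.*

1. *`Mul2` represents $ab$ with type $(\gamma,\ \alpha_2+\beta_2+\alpha_1\beta_1+2\gamma)$, where $\gamma=\alpha_1+\beta_1+2$.*
2. *If $\alpha=\beta$, `Add2` represents $a+b$ with type $(\alpha_1+2,\ \alpha_2+2\alpha_1+2)$ at scale $|a|+|b|$.*
3. *If $a\ne0$, `Inv2` represents $1/a$ with type $(\alpha_1+2,\ \alpha_2+(\alpha_1+2)^2+1)$.*
4. *If $|L|\le u|H|$, `Sqrt2` represents $\sqrt{\max(H+L,0)}$ with type $(2,6)$.*

*Proof.* In parts 1–3, each leading input word has relative error at most $31u$.

(1) Both expressions rounded in the low word have magnitude at most $(\alpha_1+\beta_1+1.001)u|ab|$. The omitted product $a_1b_1$ is at most $\alpha_1\beta_1u^2|ab|$. The operand errors contribute at most $(\alpha_2+\beta_2+10^{-8})u^2|ab|$. Adding the errors gives the claim.

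(2) Put $m=|a|+|b|$. The two expressions rounded in the low word have magnitudes at most $\alpha_1um$ and $(\alpha_1+1.002)um$. The operand errors contribute at most $\alpha_2u^2m$.

(3) Put $\bar a=a_0+a_1$ and $\delta=1-h\bar a$. Then

$$|\delta|\le(\alpha_1+1.001)u,\qquad 1/\bar a=h+h\delta+\delta^2/\bar a.$$

The three roundings in the low word move it from $h\delta$ by at most $(2\alpha_1+3.01)u^2/|a|$. Moreover,

$$|\delta^2/\bar a|\le(\alpha_1+1.002)^2u^2/|a|,\qquad|1/a-1/\bar a|\le(\alpha_2+0.001)u^2/|a|.$$

These three errors sum to less than the stated bound.

(4) If $H\le0$, the output $(0,0)$ is exact. Otherwise put $X=H+L$. We have $|h-\sqrt X|\le1.51u\sqrt X$, so

$$0\le h+\frac{X-h^2}{2h}-\sqrt X=\frac{(h-\sqrt X)^2}{2h}\le1.15u^2\sqrt X.$$

The two roundings in $e$ commit errors at most $2.01u^2X$ and $3.02u^2X$. Also $|e/(2h)|\le1.52u\sqrt X$. The total error is at most $(1.15+2.52+1.52)u^2\sqrt X$. ∎

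## 6 Accurate Intersection Point Calculation

**Algorithm 4.** `AccuX3`$(\mathbf x_1,\mathbf x_2,z_0)$.

1. $n_x\gets\texttt{Det3}(y_1,z_2,z_1,y_2)$; $\ n_y\gets\texttt{Det3}(z_1,x_2,x_1,z_2)$; $\ n_z\gets\texttt{Det3}(x_1,y_2,y_1,x_2)$
2. Compute $W$ by (5.3).
3. $N\gets\texttt{Dot3}(n_x,n_x,n_y,n_y)$
4. $c\gets\texttt{Dot3}((z_0,0,0),n_z,0,0)$
5. $S\gets\texttt{Dot3}(W,N,-c,c)$
6. $[h,e]\gets\texttt{TwoSum}(S_0,S_1)$; $\ [H,L]\gets\texttt{TwoSum}(h,\operatorname{fl}(e+S_2))$
7. $s\gets\texttt{Sqrt2}(H,L)$. From here on, discard the third word of every triple.
8. $R\gets\texttt{Inv2}(N)$; $\ \xi\gets\texttt{Mul2}(c,R)$; $\ \eta\gets\texttt{Mul2}(s,R)$
9. $Q_x\gets-\texttt{Add2}(\texttt{Mul2}(\xi,n_x),\pm\texttt{Mul2}(\eta,n_y))$
10. $Q_y\gets-\texttt{Add2}(\texttt{Mul2}(\xi,n_y),\mp\texttt{Mul2}(\eta,n_x))$
11. Return $H$ and $\tilde{\mathbf P}=\big(\operatorname{fl}(Q_{x,0}+Q_{x,1}),\operatorname{fl}(Q_{y,0}+Q_{y,1})\big)$.

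The upper and lower signs select the two points in (2.1). We write $\mathbf Q$ for the vector of exact pair sums before the rounding in line 11.

### 6.1 Error Analysis of `AccuX3`

**The discriminant.** By Lemma 5.1, the triples for $n_x,n_y,n_z$ and $W$ have type $(2.01,4,4)$. The triple $(z_0,0,0)$ has type $(0,0,0)$. Three applications of Lemma 5.2 give the following table.

| Quantity | $k$ | Second-order terms | $(\lambda_1,\lambda_2,\lambda_3)$ | Output type | Scale |
|---|---|---|---|---|---|
| $N$ | 5 | 4 | $(4.02,13,25)$ | $(6.03,228,2761)$ | $N$ |
| $c$ | 2 | 1 | $(2.01,4,4)$ | $(4.02,90,1084)$ | $\lvert c\rvert$ |
| $S$ | 6 | 5 | $(8.04,245,3248)$ | $(10.05,503,9284)$ | $A+c^2$ |

Line 6 commits one rounding error, of size at most $u^2|S_0+S_1|+u|S_2|$. Since $|S_0+S_1|\le|S|+504u^2(A+c^2)$, we obtain

$$|H+L-S|\le u^2|S|+9800u^3(A+c^2).\tag{6.1}$$

This holds for either sign of $S$. For the rest of this subsection assume $S\ge0$, so that $c^2\le A$.

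**The square root.** Put $\hat s=\sqrt{\max(H+L,0)}$ and $E=140^2u^3A$. By (6.1), $|\hat s^2-s^2|\le u^2s^2+E$.

If $s>\sqrt E$, division by $\hat s+s$ gives $|\hat s-s|\le u^2s+E/s$. If $s\le\sqrt E$, then $s-\hat s\le\sqrt E$ and $\hat s\le s+u^2s+\sqrt E$. In both cases,

$$|\hat s-s|\le(u^2+\mu)\sqrt A,\qquad\mu=\min\Big\{140u^{3/2},\ \frac{140^2u^3}{\kappa}\Big\},\tag{6.2}$$

where the second entry is infinite when $\kappa=0$. Let $\hat{\mathbf P}$ be (2.1) with $\hat s$ in place of $s$. Then

$$\|\hat{\mathbf P}-\mathbf P\|=|\hat s-s|/\sqrt N\le(u^2+\mu)w.\tag{6.3}$$

**The coordinates.** Discarding third words leaves pairs of type $(3,5)$ for $n_x$ and $n_y$, type $(5,91)$ for $c$, and type $(7,229)$ for $N$. Lemma 5.3 then gives the following types.

| Quantity | Type |
|---|---|
| $\hat s$ | $(2,6)$ |
| $1/N$ | $(9,311)$ |
| $c/N$ and $\hat s/N$ | $(16,479)$ |
| each product in lines 9 and 10 | $(21,574)$ |
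| $\hat P_x$ and $\hat P_y$, at scales $m_x$ and $m_y$ | $(23,618)$ |

Here $m_x=(|cn_x|+\hat s|n_y|)/N$ and $m_y=(|cn_y|+\hat s|n_x|)/N$. By the triangle inequality and (6.3),

$$\|(m_x,m_y)\|\le\frac{|c|+\hat s}{\sqrt N}\le\sqrt2\,\|\hat{\mathbf P}\|\le1.415w.$$

Therefore

$$\|\mathbf Q-\hat{\mathbf P}\|\le618\cdot1.415\,u^2w\le875u^2w.\tag{6.4}$$

### 6.2 Error Analysis Results and Discussion

**Theorem 6.1.** *Assume the arithmetic of Section 3. Let $\mathbf x_1,\mathbf x_2\in\mathbb F^3$ and $z_0\in\mathbb F\cap[-1,1]$ satisfy $N>0$.*

*(a) Suppose that an intersection exists, and put $\varepsilon=900u^2+\mu$, with $\mu$ as in (6.2). For either intersection point, `AccuX3` satisfies*

$$\|\tilde{\mathbf P}-\mathbf P\|\le\big(u+(1+u)\varepsilon\big)w\le(1+141\sqrt u)\,u\sqrt{1-z_0^2}\tag{6.5}$$

*and*

$$\|\tilde{\mathbf P}-\mathbf P\|\le\min_{\mathbf F\in\mathbb F^2}\|\mathbf F-\mathbf P\|+2\varepsilon w.\tag{6.6}$$

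*(b) Whether or not an intersection exists, $H$ has the sign of $S$ whenever $|S|>10^4u^3(A+c^2)$.*

*Proof.* Equations (6.3) and (6.4) give $\|\mathbf Q-\mathbf P\|\le\varepsilon w$. The final rounding adds at most $u\|\mathbf Q\|\le u(1+\varepsilon)w$. Since $u\le2^{-24}$, we have $\varepsilon\le140.22u^{3/2}$. This proves (6.5).

The vector $\tilde{\mathbf P}$ is a nearest point of $\mathbb F^2$ to $\mathbf Q$. Hence every $\mathbf F\in\mathbb F^2$ satisfies

$$\|\tilde{\mathbf P}-\mathbf P\|\le\|\mathbf F-\mathbf Q\|+\varepsilon w\le\|\mathbf F-\mathbf P\|+2\varepsilon w,$$

which is (6.6).

Under the hypothesis of (b), the right side of (6.1) is less than $|S|$. So $H+L$ has the sign of $S$, and so does $H=\operatorname{fl}(H+L)$. ∎

The theorem includes arbitrarily short arcs, nearly antipodal endpoints, tangency and the poles. By (6.6), on each individual input the error exceeds that of correct rounding by at most $281u^{3/2}w$. The term of order $u^{3/2}$ matters only very close to tangency: if $\kappa\ge200u$, then $\varepsilon<1000u^2$.

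The leading constant cannot be reduced, even for endpoints on the sphere to working accuracy.

**Proposition 6.2.** *Let $\theta<1$. For all sufficiently large $p$, there is an arc with endpoints of length within $u$ of 1, and an intersection $\mathbf P$ on it, such that $\|\mathbf F-\mathbf P\|>\theta uw$ for every $\mathbf F\in\mathbb F^2$.*

*Proof.* Since $\sqrt3$ is irrational, we can fix an integer $j\ge1$ with $\operatorname{dist}(j/\sqrt3,\mathbb Z)>\theta/2$. Put $a=\frac12+ju$ and $b=\operatorname{fl}(\sqrt{1-a^2})$, and take

$$\mathbf x_1=(a,0,b),\qquad\mathbf x_2=(0,1,0),\qquad z_0=b-ju.$$

The plane equation forces $P_x=az_0/b$. We have $P_x^2+z_0^2\le(1+u)(1-u)^2<1$, so there is an intersection with $P_y>0$, and it lies on the arc. As $p\to\infty$,

$$P_x=\tfrac12+(j-j/\sqrt3)\,u+O(u^2),\qquad w=\tfrac12+O(u).$$

The floating-point numbers in $[1/2,1]$ are the multiples of $u$. Thus $\operatorname{dist}(P_x,\mathbb F)/(uw)$ tends to $2\operatorname{dist}(j/\sqrt3,\mathbb Z)>\theta$. ∎

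## 7 Operation Counts

We count each arithmetic instruction, maximum, comparison and selection as one operation. Sign changes and absolute values are not counted. For `AccuX` we follow the listings in [1] and charge five operations for its square root routine.

| Stage | `AccuX` | `AccuX3` |
|---|---|---|
| Normal vector | 36 | $3\cdot29=87$ |
| Norms and discriminant | $43+66+45=154$ | $11+39+13+43+13=119$ |
| Square root | 5 | 8 |
| Coordinates of one point | $2\cdot60=120$ | $4+24+18=46$ |
| **Total** | **315** | **260** |

The count for `AccuX` falls to 266 if its two squared norms share their common work and the initial additions to zero are skipped. Both algorithms use one square root instruction. `AccuX3` uses two divisions and `AccuX` uses three. The second intersection point costs `AccuX3` another 18 operations. These are instruction counts only; we have not measured running times.

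## 8 Conclusions

In the arithmetic of Section 3, a branch-free program of 260 operations computes any isolated intersection of a great circle and a latitude circle with error at most $(1+141\sqrt u)\,u\sqrt{1-z_0^2}$. The bound needs no nondegeneracy condition, omits no terms, and has the optimal leading constant. Three words are used only up to the discriminant, and the short two-word evaluation that follows offsets their cost.

## 9 Future Work

A vectorized implementation should be timed against `AccuX`. The analysis should also be extended to underflow, which matters particularly in single precision. Theorem 6.1(b) leaves the existence of an intersection undecided in a band of relative width $O(u^3)$. Appendix A closes this band at a high cost, and it would be useful to do so with a few hundred operations.

## Appendix A. Relative Errors of Individual Coordinates

Theorem 6.1 is normwise, so a very small coordinate may have a large relative error. Exact expansions [14] and the classical product-of-roots device for quadratics [7] remove this limitation. The resulting program is far longer than `AccuX3`.

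**Theorem A.1.** *There are absolute constants $C,p_0$ and a branch-free program, of length independent of $p$, with the following property. In the arithmetic of Section 3 with $p\ge p_0$, and for every input with $N>0$, the program determines the sign of $S$ exactly. If $S\ge0$, both intersection points satisfy*

$$|\tilde P_x-P_x|\le(u+Cu^2)|P_x|,\qquad|\tilde P_y-P_y|\le(u+Cu^2)|P_y|.$$

*Proof.* Let $f$ be the value of a fixed integer polynomial in the inputs. Repeated use of `TwoProd` writes $f$ exactly as a sum of a fixed number $r$ of floating-point numbers.

Shewchuk's `Grow-Expansion` is a fixed chain of `TwoSum` calls. With ties to even, it adds one number exactly to a nonadjacent expansion, sorted by magnitude apart from zeros, and returns another such expansion [14, Theorem 10]. Here *nonadjacent* means that the bit ranges of any two nonzero components are separated by at least one position. We thus obtain a nonadjacent expansion $f=\sum_{i=1}^r h_i$. The absolute values of its smaller components sum to at most half that of the largest. Hence $\sum|h_i|\le3|f|$.

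Sum the $h_i$ by a chain of `TwoSum` calls, and add the resulting errors in floating point. The errors have absolute sum $O(ru)\sum|h_i|$, so the pair obtained has error $O(r^2u^2)\sum|h_i|$, as in [12]. One more `TwoSum` gives a pair $(H,L)$ with $|L|\le u|H|$. For large $p$, it represents $f$ with type $(2,O(1))$, and $H$ has exactly the sign of $f$.

Apply this procedure to $S$, $N$, $n_y$, $U=cn_x$ and $G=c^2-Wn_y^2$. If $S\ge0$, Lemma 5.3 gives a pair of type $(3,O(1))$ for $s$, and then one of type $(7,O(1))$ for $V=\pm sn_y$. Since $U^2-V^2=NG$,

$$P_x=\begin{cases}-(U+V)/N,&UV\ge0,\\ -G/(U-V),&UV<0.\end{cases}$$

The leading words give the signs of $U$ and $V$ exactly. Evaluate both expressions and select the appropriate one.

In the selected expression, the sum has magnitude $|U|+|V|$, which is the scale in Lemma 5.3(2). All first type entries stay below 30, and all second entries are bounded by absolute constants. For large $p$, Lemma 5.3 therefore gives a pair for $P_x$ with relative error $O(u^2)$. Rounding its sum proves the claim for $P_x$. Interchanging $n_x$ and $n_y$ and reversing the sign of $V$ proves it for $P_y$. ∎
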